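# Removing Off-Manifold Adversarial Examples: A Sharp Threshold for Nonlinear Generators with Gaussian Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Adversarial examples are often divided into those that stay on the data manifold and those that leave it. Experiments and linear models suggest that the second kind can be defended without harming accuracy or robustness to the first kind. We study this question for norm-bounded attacks, any data density, and any nonlinear variational autoencoder (VAE) whose decoder is Gaussian with fixed covariance. We call a perturbation on-manifold if it follows a chord of the generator's range, up to an error of Mahalanobis length $\rho$. Let $a$ and $b$ be high-probability bounds on the rate and the misfit of the VAE, and take $\rho$ slightly above $\sqrt{8(a+b)}$. We prove that: 1. Every classifier can be changed on a set of small probability so that it resists all perturbations at nearly every point where it resisted the on-manifold ones. 2. For binary labels, a single on-manifold attack, independent of the classifier, is nearly minimax optimal. 3. For exact models ($b=0$), the threshold $\sqrt{8a}$ is sharp in the worst case up to an additive $o(1)$, even for $\ell_\infty$ attacks. For an exact Lipschitz generator with Gaussian codes, it is independent of the ambient dimension. Finally, for exact models and binary labels, we find the worst-case exponent of the trade-off between a regular attack and a Mahalanobis attack. The repair is an existence result, and we give no efficient algorithm for it.

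## 1 INTRODUCTION

Small perturbations can change the predictions of accurate classifiers (Szegedy et al. (2013)). A common explanation is that data lie near a low dimensional manifold and the perturbations leave it. Stutz et al. (2019) argued from experiments that, for this reason, robustness need not conflict with generalization.

Xiao et al. (2020) analyzed this picture for two Gaussians and a linear generator. They found that regular attacks favor directions of small variance, while attacks in the latent space favor directions of large variance. In their experiments one network defends both attacks at little cost. They conjectured that the remaining conflict lies in the directions shared by the two attacks, and they left nonlinear generators as an open problem.

The difficulty comes from combining nonlinearity with noise. If data lie exactly on a manifold, a classifier can first project its input onto the manifold. A VAE instead describes a point as $G(z)+\xi$, where the residual $\xi$ has length about $\sqrt d$ in units of its standard deviation. The label may depend on $\xi$, so projection can destroy accuracy. An attacker may also make a large change to $\xi$ and still produce a typical point.

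We show that the attacker gains almost nothing by doing so against a well-chosen classifier. The useful change of the residual is bounded in terms of the information in the latent code.

**Contributions:** We consider the 0–1 loss, all measurable classifiers, symmetric convex threat models, and Gaussian decoders with fixed covariance.

- Off-manifold adversarial examples of any classifier can be removed with almost no change to its predictions (Theorem 4). Thus the trade-off between accuracy and robustness is determined by on-manifold attacks, as defined in Section 3.
- For binary labels, standard adversarial training has an approximate saddle point whose attack is on-manifold (Theorem 5).
- If the generator has bounded range, the repair also preserves robustness to every latent attack that decodes with fresh noise (Corollary 6). This proves a form of the conjecture above for nonlinear generators.
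- For exact models and binary labels, we bound the cost of defending a regular attack and a Mahalanobis attack together (Theorem 7). Its exponent and the threshold in Theorem 4 are optimal (Theorem 8).

## 2 RELATED WORK

**Generative adversarial examples** Latent attacks and defenses were developed by Jalal et al. (2017), Stutz et al. (2019) and Lin et al. (2020). Xiao et al. (2022) asked how much adversarial vulnerability is due to on-manifold examples.

**Defense with generative models** The closest result we know is due to Fawzi et al. (2018). For a noiseless generator, projection makes the unconstrained robustness at least half of the in-distribution robustness. With Gaussian noise the support is the whole space, so that comparison gives no information. Javanmard and Mehrabi (2021) showed that the trade-off with accuracy vanishes for certain noiseless one-layer generators, with Gaussian mixture or generalized linear labels. Our theorem allows noise, any generator and any labels, and it loses nothing in the attack budget.

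**Optimal adversarial risk** The optimal binary risk is the value of a transport problem (Bhagoji et al. (2019); Pydi and Jog (2020)). Exact trade-offs are known for two or three Gaussians (Dobriban et al. (2020)). Lange et al. (2026) give efficient robust learners for Gaussian inputs and $\ell_2$ attacks. Tramèr and Boneh (2019) showed that two threat models can be mutually exclusive. Our repair removes a vertex cover of a conflict graph, as in the adversarial pruning of Yang et al. (2020). The new step is to show that a small cover exists.

**Transport and information** Lemma 2 uses the displacement interpolation argument of McCann (1997) and Cordero-Erausquin et al. (2001). Without its constraint, it is a form of Gaussian concentration (Maurey (1991)). Transport under convex constraints was studied by Jimenez and Santambrogio (2012). The principle that $a$ nats of information can bias Gaussian noise by about $\sqrt{2a}$ appears in Russo and Zou (2016).

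## 3 PROBLEM DESCRIPTION

**Regular attacks:** The input $X\in\mathbb R^d$ has law $\mu$ with density $p$. The label $Y$ takes finitely many values and may depend on $X$ in any way. A classifier is a Borel map $f$ from inputs to labels. A threat model is a compact convex set $K=-K$, such as an $\ell_p$ ball. Define

$$R_K(f)=\mathbb P\big(\exists\delta\in K:\ f(X+\delta)\ne Y\big),\qquad R^*(K)=\inf_fR_K(f).\tag{1}$$

The standard risk is $R_0(f)=\mathbb P(f(X)\neq Y)$.

**Generative model:** A VAE consists of a prior $\nu$ on a Polish latent space, a Borel generator $G$, a decoder $\mathcal N(G(z),\Sigma)$ with $\Sigma\succ0$, and an encoder $w(z|x)\nu(dz)$. For a conditional VAE, the class is one component of $z$. Given $X$, we draw $Z$ from the encoder, independently of $Y$. The residual is $\xi=X-G(Z)$.

Write $\varphi$ for the density of $\mathcal N(0,\Sigma)$, $\|v\|_\Sigma=\|\Sigma^{-1/2}v\|_2$ for the Mahalanobis norm, and $B$ for its unit ball. The model is **exact** if $Z\sim\nu$ and $\xi\sim\mathcal N(0,\Sigma)$ are independent.

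**On-manifold attacks:** For $\rho\geq0$, let

$$T_\rho(z)=\big\{t\,(G(z')-G(z)+u):\ z'\text{ a code},\ \|u\|_\Sigma\le\rho,\ 0\le t\le1\big\}.\tag{2}$$

At $t=1$ the attack turns $G(z)+\xi$ into $G(z')+\xi+u$. It changes the code and keeps the residual up to $\rho$. Smaller $t$ stops part of the way. The on-manifold part of the regular risk is

$$R^{\rm on}_{K,\rho}(f)=\mathbb P\big(\exists\delta\in K\cap T_\rho(Z):\ f(X+\delta)\ne Y\big)\le R_K(f).$$

Note that $T_\rho(z)$ contains $\rho B$. In an exact model, $\rho\approx2\sqrt d$ lets any typical point reach any other. The question is how small $\rho$ can be while $R^{\rm on}_{K,\rho}$ still accounts for all the unavoidable risk.

## 4 THEORETICAL ANALYSIS

All proofs are in Appendix A.

### 4.1 THEORETICAL MODEL SETUP

Fix $a,b,\eta\geq0$ such that $(X,Z)$ lies with probability at least $1-\eta$ in

$$\mathcal G=\Big\{(x,z):\ \log w(z|x)\le a,\quad \log\frac{p(x)\,w(z|x)}{\varphi(x-G(z))}\le b\Big\}.\tag{3}$$

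The mean of the first logarithm is the KL term of the VAE objective, called the rate (Alemi et al. (2018)). The mean of the second is the gap between $\mathbb E\log p(X)$ and the expected evidence lower bound, which we call the misfit. In an exact model the rate is the mutual information $I(X;Z)$, and we take $b=0$.

For $0<\epsilon<1$, set

$$\rho_\epsilon=\sqrt{8(a+b)+24\log(7/\epsilon)}.\tag{4}$$

**Lemma 1** (Size of the rate). *Consider an exact model.*

1. *If there are $N$ equally likely codes, we may take $a=\log N$ and $\eta=0$.*
2. *If $\nu=\mathcal N(0,I_q)$ and $\|G(z)-G(z')\|_\Sigma\le L\|z-z'\|_2$, then for any $\eta\in(0,1)$ we may take*

$$a=\tfrac q2\log(1+L^2)+\tfrac32q+3\log(2/\eta).$$

Neither bound involves $d$. Gaussian directions of the data can be placed in $\Sigma$, where they cost no rate. The mixture $\mathcal N(\pm\mu_*,\Sigma_*)$ of Xiao et al. (2020), with $\Sigma_*\succ0$, has $a=\log2$ whatever its spectrum.

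### 4.2 RE-MATCHING IN THE LATENT SPACE

A **$C$-matching** is a finite measure on pairs $(x,x')$ with $x'-x\in C$. A $2K$-matching between two classes is an attack, since both ends of a pair can move to its midpoint. The next lemma shortens a matching without violating its constraint.

**Lemma 2** (Concentration under a convex constraint). *Let $C$ be closed and convex. Let $\pi$ be a $C$-matching whose marginals have densities at most $M\varphi$. There is a $C$-matching $\pi^*$ with the same marginals such that*

$$\int e^{\|x'-x\|_\Sigma^2/8}\,d\pi^*\le M.$$

The data law may be far from Gaussian. We therefore encode both ends of each pair independently and condition on both codes. The code of one end increases the density of the other end by a factor of at most $e^a$. This gives the following result.

**Lemma 3** (Re-matching). *Let $C$ be closed and convex, let $\pi$ be a $C$-matching with marginals at most $\mu$, and let $H,H'\subset\mathcal G$ be Borel. Define the lift*

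$$\hat\pi=\mathbf 1_H(x,z)\,\mathbf 1_{H'}(x',z')\,w(z|x)\,w(z'|x')\,\pi(dx,dx')\,\nu(dz)\,\nu(dz').$$

*There is a measure $\pi^*$ with the same $(x,z)$-marginal and the same $(x',z')$-marginal as $\hat\pi$, concentrated on $x'-x\in C$, such that*

$$\pi^*\big(\|\xi'-\xi\|_\Sigma>\rho_\epsilon\big)\le(\epsilon/7)^3,$$

*where $\xi=x-G(z)$ and $\xi'=x'-G(z')$.*

### 4.3 EXCESS RISK ANALYSIS

**Theorem 4** (Main result: removal of off-manifold adversarial examples). *Assume (3), and let $\rho=\rho_\epsilon$. For every threat model $K$ and classifier $f$, there is a classifier $\tilde f$ such that, with probability at least $1-\eta-\epsilon$, both of the following hold:*

1. *$\tilde f(X)=f(X)$.*
2. *If $f$ is constant on $X+(K\cap T_\rho(Z))$, then $\tilde f$ is constant on $X+K$.*

*The classifier $\tilde f$ does not depend on the labels. For every labeling,*

$$R_0(\tilde f)\le R_0(f)+\eta+\epsilon,\qquad R_K(\tilde f)\le R^{\rm on}_{K,\rho}(f)+\eta+\epsilon.$$

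*Statements 1 and 2 also hold, for a possibly different $\tilde f$, when $K\cap T_\rho(Z)$ is replaced by the set of perturbations in $2K$ that have the form (2) with $t=1$.*

Hence the Pareto frontiers of $(R_0,R_K)$ and $(R_0,R^{\rm on}_{K,\rho})$ agree within $\eta+\epsilon$. In particular, if an accurate classifier resists on-manifold attacks, then accuracy and regular robustness are compatible. The last statement of the theorem avoids the interior points of chords at the price of doubling the budget.

### 4.4 SADDLE POINT ANALYSIS

**Theorem 5** (A nearly optimal attack is on-manifold). *Assume (3), let the labels be binary, and let $\rho=\rho_\epsilon$. For every threat model $K$:*

1. *There is a randomized attack $\delta(X,Z,Y)\in K\cap T_\rho(Z)$ such that every classifier $f$ satisfies*
$$\mathbb P(f(X+\delta)\ne Y)\ge R^*(K)-\eta-\epsilon.$$
2. *Every classifier $f$ satisfies*
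$$R^*(K)\le\mathbb P\big(\exists z':\ G(z')-G(Z)\in2K+\rho B,\ f(G(z'))\ne Y\big)+\eta+\epsilon.$$

The attack in part 1 and any near minimizer of (1) form an approximate saddle point. In the mixture $\mathcal N(\pm\mu_*,\Sigma_*)$, this attack is a multiple of $\mu_*$ plus a vector $u$ with $\sum_iu_i^2/\lambda_i\le\rho^2$, written in the eigenbasis of $\Sigma_*$ with eigenvalues $\lambda_i$. So, apart from the direction joining the means, it makes little use of directions of small variance. Attacks on a fixed classifier can behave very differently.

The probability in part 2 is a latent space adversarial training objective, which evaluates $f$ only on generated points. A small value certifies that a classifier robust to regular attacks exists.

### 4.5 ROBUSTNESS TRADE-OFF

A generative attacker can choose unlikely codes. We therefore need a version of Theorem 4 that holds at every code.

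**Corollary 6** (Generative robustness is preserved). *Suppose the range of $G$ is covered by $N$ translates of $B$ centered in it. Let $\rho=8\sqrt{\log(5N/\epsilon)}$. For every $K$ and $f$ there is $\tilde f$ with the following property. For every code $z$, statements 1 and 2 of Theorem 4 hold with probability at least $1-\epsilon$ when $Z=z$ and $X\sim\mathcal N(G(z),\Sigma)$.*

For an $L$-Lipschitz generator on a ball of radius $R$ in $\mathbb R^q$, we have $N\le(1+2LR)^q$.

Suppose the data come from the decoder, with any law of codes. Consider any attack that selects a code and then decodes it with fresh noise, as in Strategies 2 and 3 of Xiao et al. (2020). Its success rates on $f$ and $\tilde f$ differ by at most $\epsilon$. Up to $\epsilon$, then, $\tilde f$ keeps the standard and generative risks of $f$, and its regular risk is at most $R^{\rm on}_{K,\rho}(f)$. Only the on-manifold part of a regular attack can conflict with generative robustness.

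We next measure the remaining conflict with the attack $rB$. For a Gaussian mixture with shared covariance, this is the latent attack of budget $r$ through the linear generator $\Sigma^{1/2}$. We let the attacker compose the two attacks, which is at least as strong as choosing one of them. Let $\bar\Phi$ be the standard normal tail.

**Theorem 7** (Joint robustness). *For an exact model satisfying (3), binary labels, any threat model $K$ and any $r>0$,*

$$R^*(K+rB)\le\frac{R^*(K)+3R^*(rB)}{2\bar\Phi\big(\sqrt{1+r\rho_\epsilon+r^2}\big)}+\eta+\epsilon.$$

The factor is a universal constant when $r\le1/\rho_\epsilon$. For fixed $r$ and $\epsilon$ it equals $\exp((1+o(1))\,r\sqrt{2a})$ as $a\to\infty$.

## 5 TIGHTNESS

For $b=0$ and fixed $\epsilon$, we have $\rho_\epsilon=\sqrt{8a}+o(1)$. One construction shows that this threshold and the exponent in Theorem 7 are both optimal.

**Theorem 8** (Tightness). *Fix $\kappa\in(0,1/2)$ and $r>0$. Let $n$ be sufficiently large and put $a=\log(2n)$. For each statement below there are an exact model with $2n$ equally likely codes and a suitable $\Sigma$, binary labels, and an $\ell_\infty$ ball $K$ that satisfy it.*

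1. *At $\rho=\sqrt{8a}-\kappa$, some classifier has $R^{\rm on}_{K,\rho}(f)\le\kappa$, but $R^*(K)\ge\frac12-\kappa$.*
2. *$R^*(K)+3R^*(rB)\le e^{-(1-\kappa)r\sqrt{2a}}$, but $R^*(K+rB)\ge\frac12-\kappa$.*

In the construction, each point has $n$ possible targets in the other class. Reaching a target requires a large shift in one noise coordinate, and this coordinate differs between targets. The attacker chooses a target whose coordinate is already extreme and reverses its sign. The shift has length about $2\sqrt{2\log n}$ and leaves the noise distribution almost unchanged.

## 6 CONCLUSION

For Gaussian decoders with fixed covariance, the unavoidable adversarial risk comes from perturbations that follow a chord of the manifold and change the residual by at most about $\sqrt{8(a+b)}$. Other adversarial examples can be removed from any classifier at almost no cost in accuracy.

**Future works** The repair uses the data law and is not efficient. It is open when training can find it. The bound is informative only when $a+b$ is small compared with $d$, and we have not measured these quantities on real data. Decoders whose covariance depends on the code, and nonconvex threats such as sparse attacks, are not covered.

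## A PROOF OF THE THEOREMS

The risks and condition (3) are invariant under an invertible linear change of coordinates. We therefore take $\Sigma=I$ and write $|\cdot|$ for the Euclidean norm. The total mass of a measure $\pi$ is $|\pi|$. Events defined by the existence of a perturbation are analytic, hence universally measurable.

### A.1 KNOWN RESULTS

**Fact A** (Kellerer (1984)). For finite Borel measures $\alpha,\beta$ on $\mathbb R^d$ and a Borel set $E$ of pairs,

$$\sup\{\pi(E):\pi\text{ has marginals at most }\alpha,\beta\}=\inf\{\alpha(D)+\beta(D'):E\subset(D\times\mathbb R^d)\cup(\mathbb R^d\times D')\}.$$

This follows from the usual form with prescribed marginals by adding dummy atoms.

**Fact B** (Bhagoji et al. (2019); Pydi and Jog (2020)). For binary labels let $\mu_\pm=\mathbb P(X\in\cdot\,,Y=\pm1)$. Then $R^*(K)$ equals each of the following:

- the supremum of $|\pi|$ over $2K$-matchings with marginals at most $\mu_+,\mu_-$;
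- the infimum of $\mathbb P(X\notin A_Y)$ over compact $A_\pm$ with $(A_--A_+)\cap2K=\emptyset$.

Indeed, a matched pair shares its midpoint, so the supremum is at most $R^*(K)$. Predicting $+1$ exactly on $A_++K$ shows that $R^*(K)$ is at most the infimum. Fact A and inner regularity close the gap.

**Fact C** (Ambrosio et al. (2008), Theorems 6.2.4 and 6.2.7, Lemma 5.5.3). Let $c\geq0$ be smooth with positive definite Hessian. Let $p_0,p_1$ be compactly supported densities of equal mass. The optimal plan for the cost $c(x'-x)$ is induced by a map $T$, which is injective outside a $p_0$-null set. At $p_0$-almost every point, $T$ has an approximate differential $DT$ that is diagonalizable with nonnegative eigenvalues, and $p_0(x)=p_1(Tx)\det DT(x)$.

### A.2 THE RATE AND RE-MATCHING

**Proof of Lemma 1.** In part 1 posterior probabilities are at most one, so $w\le N$.

For part 2, let $\Delta=G(z')-G(Z)$ and $\lambda=\mathcal N(Z,s^2I_q)$ with $s^2=1/(1+L^2)$. Jensen's inequality gives

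$$\log w(Z|X)=-\log\int e^{\langle\xi,\Delta\rangle-|\Delta|^2/2}\,\nu(dz')\le\mathrm{KL}(\lambda\|\nu)+\tfrac12\mathbb E_\lambda|\Delta|^2-\langle\xi,\mathbb E_\lambda\Delta\rangle.$$

Since $\mathbb E_\lambda|\Delta|^2\le qL^2s^2$, the first two terms sum to at most $\frac12|Z|^2+\frac q2\log(1+L^2)$. Given $Z$, the last term is a centered Gaussian of variance at most $q$. Put $t=\log(2/\eta)$. With probability at least $1-\eta$, we have both $|Z|\le\sqrt q+\sqrt{2t}$ and $-\langle\xi,\mathbb E_\lambda\Delta\rangle\le\sqrt{2qt}$. Then $\frac12|Z|^2\le q+2t$ and the last term is at most $q/2+t$. $\square$

**Proof of Lemma 2.** First consider the optimal map $T$ of Fact C, with $p_0,p_1\le M\varphi$. Let $m(x)=(x+Tx)/2$.

The map $m$ is injective outside a null set. To see this, suppose two pairs in the support of the plan have the same midpoint and displacements $u\ne v$. Exchanging their targets makes both displacements $(u+v)/2$. This strictly lowers the cost and contradicts cyclical monotonicity.

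Applying $(1+\lambda)/2\ge\sqrt\lambda$ to the eigenvalues of $DT$ gives $\det Dm\ge\sqrt{\det DT}$. By the area formula,

$$1\ge\int_{\{p_0>0\}}\varphi(m)\det Dm\,dx\ge\int\frac{\varphi(m(x))}{\sqrt{p_0(x)p_1(Tx)}}\,p_0(x)\,dx\ge\frac1M\int e^{|Tx-x|^2/8}p_0(x)\,dx.\tag{5}$$

The last step uses $\varphi(\frac{x+x'}2)=e^{|x'-x|^2/8}\sqrt{\varphi(x)\varphi(x')}$.

Inequality (5) does not depend on the cost, so we can use the cost to enforce the constraint. Let $\psi_n$ be a symmetric mollifier supported in the ball of radius $1/n$, and put

$$c_n=\mathrm{dist}(\cdot,C)^2*\psi_n+|\cdot|^2/n.$$

This cost satisfies Fact C. It is at least $\mathrm{dist}(\cdot,C)^2$ by Jensen's inequality, and at most $n^{-2}+|\cdot|^2/n$ on $C$.

Restrict $\pi$ to $\{|x|,|x'|\le n\}$, and let $\pi_n^*$ be the $c_n$-optimal plan between the marginals of this restriction. Since $\pi$ has finite second moments,

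$$\int\mathrm{dist}(x'-x,C)^2\,d\pi_n^*\le\int c_n(x'-x)\,d\pi\to0.$$

The plans are tight, and their marginals converge to those of $\pi$. By lower semicontinuity, any weak subsequential limit is a $C$-matching and inherits the bound (5). $\square$

**Proof of Lemma 3.** Write $\hat\pi=\pi_{z,z'}(dx,dx')\,\nu(dz)\,\nu(dz')$. On $H'$ we have $w(z'|x')\le e^a$. So the first marginal of $\pi_{z,z'}$ has density at most

$$e^a\,\mathbf 1_H(x,z)\,w(z|x)\,p(x)\le e^{a+b}\varphi(x-G(z)).$$

Likewise, the second has density at most $e^{a+b}\varphi(x'-G(z'))$.

In the variables $(\xi,\xi')$, the measure $\pi_{z,z'}$ is a matching for the convex set $C-G(z')+G(z)$. Lemma 2 replaces it by a matching $\pi^*_{z,z'}$ for the same set, with the same marginals, such that

$$\int e^{|\xi'-\xi|^2/8}\,d\pi^*_{z,z'}\le e^{a+b}.$$

These requirements are jointly closed in the old measure, the new measure and the translation of $C$, where measures carry the weak topology. The Jankov–von Neumann selection theorem therefore gives a universally measurable choice of $\pi^*_{z,z'}$. Integrate it against $\nu\otimes\nu$. Markov's inequality gives the bound $e^{a+b-\rho_\epsilon^2/8}=(\epsilon/7)^3$. $\square$

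### A.3 EXCESS RISK ANALYSIS

**Proof of Theorem 4.** Call $(x,z)$ stable if $f$ is constant on $x+(K\cap T_\rho(z))$. Let $H_0=\mathcal G$. Let $H_1$ be a Borel set of stable pairs in $\mathcal G$ that contains almost all of them. Put $\tau=\epsilon/3$, and for $k=0,1$ define

$$A_k=\Big\{x:\int\mathbf 1_{H_k}(x,z)\,w(z|x)\,\nu(dz)\ge\tau\Big\},$$

$$E_k=\{(x,x')\in A_1\times A_k:\ x'-x\in(1+k)K,\ f(x)\ne f(x')\}.$$

*Step 1: matchings on $E_k$ are small.* Let $\pi$ be concentrated on $E_k$, with marginals at most $\mu$. A uniformly random set $J$ of labels contains $f(x)$ and omits $f(x')$ with probability $1/4$. Fix $J$ for which these pairs have mass at least $|\pi|/4$, and restrict $\pi$ to them.

Apply Lemma 3 with $H=H_1$, $H'=H_k$ and $C=(1+k)K$. The resulting $\pi^*$ has mass at least $\tau^2|\pi|/4$. Its marginals are those of the lift, so almost every pair still satisfies

$$(x,z)\in H_1,\qquad(x',z')\in H_k,\qquad f(x)\in J,\qquad f(x')\notin J.$$

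Suppose such a pair has $|\xi'-\xi|\le\rho$. We have $x'-x=G(z')-G(z)+\xi'-\xi$.

- If $k=0$, this vector lies in $K\cap T_\rho(z)$. Stability gives $f(x')=f(x)$.
- If $k=1$, then $(x'-x)/2\in K\cap T_\rho(z)$ and $(x-x')/2\in K\cap T_\rho(z')$. Stability of both ends gives $f(x)=f(\frac{x+x'}2)=f(x')$.

Both cases are contradictions. Hence $|\xi'-\xi|>\rho$ almost everywhere, and $|\pi|\le4\tau^{-2}(\epsilon/7)^3<\epsilon/6$.

*Step 2: the repair.* By Fact A there is a Borel set $D$, with $\mu(D)\le\epsilon/3$, that contains an end of every pair in $E_0\cup E_1$. For each label $y$, choose a $\sigma$-compact subset $F_y$ of $(A_1\setminus D)\cap f^{-1}(y)$ with the same measure.

The sets $F_y+K$ are Borel. They are disjoint because $D$ covers $E_1$. Define $\tilde f=y$ on $F_y+K$, and $\tilde f=f$ elsewhere. Because $D$ covers $E_0$, we have $\tilde f=f$ on $A_0\setminus D$. Also, $\tilde f$ is constant on $x+K$ for almost every $x\in A_1\setminus D$.

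*Step 3: the exceptional event.* We discard the following events:

- $(X,Z)\notin\mathcal G$, which has probability at most $\eta$;
- $(X,Z)\in H_k$ and $X\notin A_k$, which has probability at most $\tau$ for each $k$;
- $X\in D$, which has probability at most $\epsilon/3$.

The total is at most $\eta+\epsilon$. Statements 1 and 2 hold almost surely on the rest, and they imply the risk bounds.

For the last assertion, define stability by the perturbations in $2K$ with $t=1$. In Step 1, $x'-x$ is then itself such a perturbation for both values of $k$. The rest is unchanged. $\square$

### A.4 SADDLE POINT ANALYSIS

**Proof of Theorem 5.** Let $P_\pm$ be the law of $(X,Z)$ restricted to $Y=\pm1$. By Fact B, choose a matching of mass at least $R^*(K)-\epsilon/2$. Lifting it with $H=H'=\mathcal G$ loses mass at most $P_+(\mathcal G^c)+P_-(\mathcal G^c)\le\eta$. Apply Lemma 3 and discard the pairs with $|\xi'-\xi|>\rho$. We obtain a measure $\pi^*$ with marginals at most $P_+,P_-$ such that

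$$|\pi^*|\ge R^*(K)-\eta-\epsilon,\qquad x'-x\in2K,\qquad|\xi'-\xi|\le\rho.\tag{6}$$

For part 1, activate an example of class $\pm1$ with probability equal to the density of the corresponding marginal of $\pi^*$ with respect to $P_\pm$. If it is activated, draw its partner from $\pi^*$ and move to the midpoint. Otherwise take $\delta=0$. By (6), $\delta\in K\cap T_\rho(Z)$. After the attack, both class measures dominate the midpoint measure of $\pi^*$. So every classifier errs with probability at least $|\pi^*|$.

For part 2, (6) gives $G(z')-G(z)\in2K+\rho B$. Both ends of a pair may therefore select the code $z'$, and $f(G(z'))$ is wrong for one of them. The probability in the statement is thus at least $|\pi^*|$. $\square$

### A.5 ROBUSTNESS TRADE-OFF

**Proof of Corollary 6.** Let $m_1,\dots,m_N$ be the centers. Apply Theorem 4 to the exact uniform mixture of the laws $\mathcal N(m_i,I)$, with $a=\log N$, $\eta=0$ and tolerance $\epsilon^2/(3N)$. Its radius $\rho'$ satisfies

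$$\rho'^2=8\log N+24\log(21N/\epsilon^2)\le48\log(5N/\epsilon),$$

so $\rho'+1\le\rho$. The failure set $F_i$ of code $i$ has probability at most $\epsilon^2/3$ under $\mathcal N(m_i,I)$.

Given $z$, choose $i$ with $|G(z)-m_i|\le1$. Every vector $t(m_j-m_i+u)$ with $|u|\le\rho'$ and $t\in[0,1]$ lies in $T_\rho(z)$. Hence failure at $(x,z)$ implies $x\in F_i$. By Cauchy–Schwarz, the probability of $F_i$ under $\mathcal N(G(z),I)$ is at most $(e^{|G(z)-m_i|^2}\epsilon^2/3)^{1/2}\le\epsilon$. $\square$

**Proof of Theorem 7.** Put $\ell=\max(\rho_\epsilon,1/r)$, and define $\theta\in(0,\pi/2)$ by $\cos\theta=\ell/(\ell+2r)$. Since $1+\theta^2/2\le\sec\theta$, we have $\theta^2\le4r/\ell\le4r^2$.

*Step 1: refreshing the residual rarely changes the label.* Let $g$ be an independent standard Gaussian, and set $\tilde X=G(Z)+\xi\cos\theta+g\sin\theta$. Draw $\tilde Y$ afresh from the conditional law of the label at $\tilde X$. Exactness gives $(\tilde X,\tilde Y)\sim(X,Y)$.

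Take compact sets $A_\pm$ at distance greater than $2r$, and let $\beta=\mathbb P(X\notin A_Y)$. The function $h(x)=\max\{-1,\,1-\mathrm{dist}(x,A_+)/r\}$ equals $\pm1$ on $A_\pm$. Its gradient has norm at most $1/r$ and vanishes almost everywhere on these sets.

We use the rotation argument of Pisier (1986). The path $\xi\cos t+g\sin t$ and its velocity are independent standard Gaussians at each time. Integrating along it, after mollifying $h$, gives

$$\mathbb E|h(\tilde X)-h(X)|\le\theta\,\mathbb E|\nabla h(X)|\le2\beta.$$

If $Y\ne\tilde Y$, $X\in A_Y$ and $\tilde X\in A_{\tilde Y}$, then $|h(\tilde X)-h(X)|=2$. Thus $\mathbb P(Y\ne\tilde Y)\le3\beta$. By Fact B,

$$\mathbb P(Y\ne\tilde Y)\le3R^*(rB).\tag{7}$$

*Step 2: the fresh noise absorbs the second attack.* Take $\pi^*$ as in (6) for the threat model $K+rB$. For each pair, let $v$ be $x'-x$ minus its projection onto $2K$, so $|v|\le2r$.

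Refresh both residuals as in Step 1. Couple the two refreshments to maximize the probability that $\tilde\xi'-\tilde\xi=\xi'-\xi-v$. On this event $\tilde x'-\tilde x\in2K$. Its probability is the overlap of two Gaussians with covariance $\sin^2\theta\,I$ whose means differ by $(1-\cos\theta)(\xi'-\xi)-v$. This overlap is at least

$$2\bar\Phi\Big(\frac{(1-\cos\theta)\ell+2r}{2\sin\theta}\Big)=2\bar\Phi\big(\sqrt{r\ell+r^2}\big)\ge2\bar\Phi\big(\sqrt{1+r\rho_\epsilon+r^2}\big)=:\gamma.$$

Keep the successful pairs, draw the new labels, and discard a pair if either label changed. The marginals of $\pi^*$ are at most $P_+$ and $P_-$, so (7) bounds the discarded mass by $3R^*(rB)$. What remains is a $2K$-matching with marginals at most $\mu_+,\mu_-$. Fact B gives

$$R^*(K)\ge\gamma\,\big(R^*(K+rB)-\eta-\epsilon\big)-3R^*(rB).\qquad\square$$

### A.6 TIGHTNESS

**Proof of Theorem 8.** Let $d=n^2+2n$, with orthonormal basis $u_i,v_j,e_{ij}$ for $1\le i,j\le n$. The generator outputs $Lu_i$ with label $+1$ or $Lv_j$ with label $-1$, uniformly. We let $L\to\infty$ after fixing $n$. For $\alpha>0$, define

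$$F_{ij}(\delta)=\frac{\langle\delta,v_j-u_i\rangle}L-\frac{\langle\delta,e_{ij}\rangle}{2\alpha},$$

$$K_\alpha=\big\{\delta:\ |F_{ij}(\delta)|\le\tfrac12,\ |\langle\delta,u_i\rangle|\le\tfrac L2,\ |\langle\delta,v_j\rangle|\le\tfrac L2\ \text{ for all }i,j\big\}.$$

These are $d$ independent linear functionals. So $K_\alpha$ is an $\ell_\infty$ ball after a linear change of coordinates, which determines $\Sigma$. Direct substitution shows that $K_\alpha$ contains every vector

$$k_{ij}(\alpha)=\tfrac L2(v_j-u_i)+\alpha e_{ij}.$$

Define $\alpha_n$ by $n\bar\Phi(\alpha_n)=\log n$. The Gaussian tail asymptotics give $\alpha_n=\sqrt{2a}-o(1)$.

*Step 1: any threat model containing all $k_{ij}(\alpha_n)$ has optimal risk at least $\frac12-o(1)$.* Let $\phi$ be the standard normal density on $\mathbb R$. Draw $(i,j)$ uniformly. Then draw $g$ with independent standard normal coordinates, except that its $e_{ij}$ coordinate has density

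$$\min\{\phi(t-\alpha_n),\phi(t+\alpha_n)\}\,/\,(2\bar\Phi(\alpha_n)).$$

Put $X_+=Lu_i+g-\alpha_ne_{ij}$ and $X_-=Lv_j+g+\alpha_ne_{ij}$. They differ by $2k_{ij}(\alpha_n)$, so every classifier has an adversarial error at one of them.

Let $\omega(t)=\min\{1,\phi(t+2\alpha_n)/\phi(t)\}$, whose Gaussian mean is $2\bar\Phi(\alpha_n)$. Given $i$, the residual of $X_+$ has density $\sum_j\omega(\xi_{ij})/(2\log n)$ with respect to the standard Gaussian, where $\xi_{ij}=\langle\xi,e_{ij}\rangle$. Since $0\le\omega\le1$, this density has variance at most $1/(2\log n)$. So the law of $X_+$ is within $o(1)$ of the positive class law in total variation, uniformly in $L$. The same argument applies to $X_-$, which proves the claim.

*Step 2: part 1.* Take $K=K_{\alpha_n}$. For large $n$ we have $\rho<2\alpha_n$. Let $s=\sum_iu_i-\sum_jv_j$ and $f(x)=\mathrm{sgn}\langle s,x\rangle$.

An on-manifold perturbation toward a code of the same class has $|\langle s,\delta\rangle|\le\rho|s|$. One toward the other class has the form $\delta=\pm t(L(v_j-u_i)+u)$ with $|u|\le\rho$. If it lies in $K$, then

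$$\tfrac12\ge|F_{ij}(\delta)|\ge t\Big(2-\frac{\sqrt2\rho}L-\frac\rho{2\alpha_n}\Big)\ge t(1+c),$$

for some $c>0$ and all large $L$. In both cases $|\langle s,\delta\rangle|\le L/(1+c)+\rho|s|$.

The clean score is $\pm L$ plus noise whose law does not depend on $L$. Hence $R^{\rm on}_{K,\rho}(f)\to0$ as $L\to\infty$. Step 1 gives the lower bound on $R^*(K)$.

*Step 3: part 2.* Take $\alpha=\alpha_n+r$ and $K=K_\alpha$. Then $K+rB$ contains every $k_{ij}(\alpha_n)$, so Step 1 bounds $R^*(K+rB)$ from below. The classifier of Step 2 shows that $R^*(rB)\to0$ as $L\to\infty$.

For $\beta,M>0$, let

$$A_+=\bigcup_i\{Lu_i+\xi:\ |\xi|\le M,\ \min_j\xi_{ij}\ge-\alpha+\beta\},$$

$$A_-=\bigcup_j\{Lv_j+\xi:\ |\xi|\le M,\ \max_i\xi_{ij}\le\alpha-\beta\}.$$

For $x\in A_+$ and $x'\in A_-$ with indices $i$ and $j$,

$$F_{ij}(x'-x)\ge1+\beta/\alpha-2\sqrt2M/L.$$

This exceeds $1$ for large $L$, so $x'-x\notin2K$. Apply Fact B, then let $M\to\infty$ and $\beta\to0$. We get

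$$\limsup_{L\to\infty}R^*(K)\le n\bar\Phi(\alpha_n+r)\le e^{-r\alpha_n}\log n=e^{-(1-o(1))r\sqrt{2a}}.$$

Taking $n$ and then $L$ sufficiently large completes the proof. $\square$
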